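\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\def\la{\lambda}
\def\La{\Lambda}
\def\X{\bm{X}}
\def\bla{\bm{\lambda}}
\def\bde{\bm{\delta}}
\def\bth{\bm{\theta}}
\def\blah{\widehat{\bm{\lambda}}}
\def\ML{\blah^{\rm ML}}
\def\OO{\blah^{\rm O}}
\def\CZ{\blah^{\rm CZ}}

\begin{document}
\title{A Short Proof of Domination, Minimaxity and Admissibility for Stratified Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the estimation of several Poisson means when an independent count for their total is also available.
Hamura (2021) showed that, under standardized squared error loss, a generalized Bayes estimator is admissible, is minimax, and dominates its natural competitors.
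We give a short and elementary proof of the whole result.
The risk comparisons are reduced to comparisons of lengths in one inner product space.
Minimaxity and admissibility both follow from one differential inequality, without any sequence of priors.

\medskip\noindent
{\it Key words and phrases:} admissibility, aggregated data, information inequality, minimaxity, Poisson distribution.
\end{abstract}

\section{Introduction}

Clevenson and Zidek (1975) found that the usual estimator of two or more Poisson means can be improved by shrinkage, and the identity of Hudson (1978) has become the standard tool for such risk comparisons.
Proving that an improved estimator is itself admissible takes more work.
One route is the method of Blyth (1951), with a carefully chosen sequence of priors (e.g., Brown and Hwang 1982; Komaki 2004).
Another is to transfer admissibility from the problem of estimating the sum of the means (Johnstone 1984; Stoltenberg and Hjort 2019).
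In the latter paper, the transfer rests on a general characterization of admissible rules through limits of Bayes rules.

Hamura (2021) added to the model an independent count whose mean is the sum of the parameters.
The main result of that paper, divided there into Theorems 2.1--2.4, is that a certain shrinkage estimator dominates several other estimators and is minimax and admissible.
Its proof computes each risk difference separately and obtains the minimax value as a limit of Bayes risks.
For admissibility, it uses a second sequence of priors and controls the excess Bayes risk by integration by parts, Stirling's bound and dominated convergence.
We know of no other proof.

Here, we derive all four theorems from two observations.
First, up to a common term, the risk of each estimator under comparison is a squared norm, and the centered additional count is orthogonal to every function of the total of the other counts.
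Second, if the excess risk of an {\it arbitrary} competitor is averaged over parameter vectors with a fixed sum $\La$, the result is at least $b'(\La)+b(\La)^2/\La$, where $b$ is the mean difference between the two estimated totals.
Minimaxity and admissibility then take a few lines each.

The tools are classical.
The use of a differential inequality of this kind is due to Hodges and Lehmann (1951); see also Karlin (1958), and Stein (1956), who combined it with a reduction by symmetry in the normal model.
For Poisson means without the additional count, the reduction to the total goes back to Clevenson and Zidek (1975) and Johnstone (1984).
Stoltenberg and Hjort (2019) give a counterpart of our Lemma \ref{lem:risk} in their equation (4.6), and they also use the posterior moment that appears in our proof of Lemma \ref{lem:info}.
Our contribution is to assemble these ideas into a direct proof for the model with aggregated data.
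No result of these papers is assumed.

Section \ref{sec:results} describes the model and states the theorems, numbered as in Hamura (2021).
The Appendix contains the proofs and treats the case of a single mean, where the admissibility statement needs a qualification.
The domination results for other models and losses in Sections 3 and 4 of Hamura (2021) are separate theorems and are not considered.

\section{Basic Results}
\label{sec:results}

\subsection{The problem}

We observe independent variables $X_i\sim{\rm Po}(\la_i)$, $i=1,\dots,m$, and $Y\sim{\rm Po}(\La)$, where $\bla=(\la_1,\dots,\la_m)\in(0,\infty)^m$ and $\La=\sum_{i=1}^m\la_i$.
With $\X=(X_1,\dots,X_m)$, the risk function of an $\mathbb{R}^m$-valued estimator $\bde=\bde(\X,Y)$ is
\begin{align*}
R(\bde)=E\Big[\sum_{i=1}^m\frac{(\delta_i-\la_i)^2}{\la_i}\Big],
\end{align*}
where $E$ denotes expectation under $\bla$.
The loss is convex, so randomized estimators need not be considered.
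Throughout, we write
\begin{align*}
c=m-1,\qquad S=\sum_{i=1}^mX_i,\qquad W=S+Y.
\end{align*}

\subsection{Shrinkage estimators}

The estimator of interest is
\begin{align*}
\blah=\frac W2\,\frac{\X}{S+c}.
\end{align*}
Its competitors are $\X$ and
\begin{align*}
\ML=\frac W2\,\frac{\X}{S},\qquad
\OO=\frac{W+c}2\,\frac{\X}{S+c},\qquad
\CZ=S\,\frac{\X}{S+c}.
\end{align*}
These three are the maximum likelihood estimator, the generalized Bayes estimator for the flat prior, and the Clevenson--Zidek estimator.
All five estimators are taken to be $\bm0$ when $S=0$.
In Hamura (2021), $\blah$, $\CZ$ and $\X$ are denoted by $\blah(\X,Y)$, $\blah(\X)$ and $\OO(\X)$.

\subsection{Risk comparisons}

For functions $F$ and $G$ of $(S,Y)$, define
\begin{align*}
\langle F,G\rangle=E\Big[\frac{FG}{S+m}\Big],\qquad \|F\|^2=\langle F,F\rangle,
\end{align*}
and put $A=E[1/(S+m)]$ and $r=\La(1-\La A)$.

\begin{lem}
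\label{lem:risk}
Let $m\ge1$, let $\bde=\varphi(S,Y)\X$ with $\varphi$ of at most polynomial growth, and write $\varphi_+=\varphi(S+1,Y)$.
Then
\begin{align}
R(\bde)=E[(S+m)\varphi_+^2-2\La\varphi_++\La]=\|(S+m)\varphi_+-\La\|^2+r. \label{eq:risk}
\end{align}
In particular, $R(\bde)$ depends on $\bla$ only through $\La$.
\end{lem}

In terms of $\xi=S+1-\La$ and $\eta=Y-\La$, the variable inside the norm is as follows:
\begin{align*}
\renewcommand{\arraystretch}{2}
\begin{array}{c|ccccc}
\bde&\CZ&\X&\blah&\OO&\ML\\ \hline
(S+m)\varphi_+-\La&\xi&\xi+c&\dfrac{\xi+\eta}2&\dfrac{\xi+c+\eta}2&\dfrac{\xi+c+\eta}2+\dfrac{cY}{2(S+1)}
\end{array}
\end{align*}
By independence, $\eta$ is orthogonal to functions of $S$, and $\|\eta\|^2=\La A$.
Since $R(\X)=m$, the first four columns give
\begin{align}
4R(\blah)=R(\CZ)+\La A+3r,\qquad 4R(\OO)=m+\La A+3r. \label{eq:quarter}
\end{align}

\begin{thm}
\label{thm:dom1}
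If $m\ge2$, then for every $\bla$ we have {\rm(i)} $R(\OO)<R(\ML)$ and {\rm(ii)} $R(\blah)<R(\OO)$.
\end{thm}

\begin{thm}
\label{thm:dom2}
If $m\ge2$, then $R(\blah)<R(\CZ)<R(\X)=m$ for every $\bla$.
\end{thm}

\subsection{Minimaxity}

To handle arbitrary estimators, we fix $\La$ and let $\bth=\bla/\La$ be uniformly distributed on the simplex.
We write $\overline E_\La$ for expectation over both $\bth$ and the data, and $\overline R(\bde)$ for the average of $R(\bde)$ over $\bth$.

\begin{lem}
\label{lem:info}
Let $m\ge2$ and let $\bde$ be any estimator with bounded risk.
Put $(u_1,\dots,u_m)=\bde-\blah$ and
\begin{align*}
b(\La)=\overline E_\La\Big[\sum_{i=1}^mu_i\Big],\qquad
Q(\La)=\overline E_\La\Big[\sum_{i=1}^m\frac{u_i^2}{\la_i}\Big].
\end{align*}
\begin{itemize}
\item[{\rm(i)}] The function $Q$ is bounded, $b$ is differentiable, and
\begin{align}
\overline R(\bde)-R(\blah)=b'+Q,\qquad b^2\le\La Q. \label{eq:info}
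\end{align}
\item[{\rm(ii)}] If $\La_0\ge0$ and $\overline R(\bde)\le R(\blah)$ for all $\La>\La_0$, then $b$ is nonincreasing and nonnegative on $(\La_0,\infty)$.
\end{itemize}
\end{lem}

\begin{thm}
\label{thm:minimax}
Let $m\ge2$.
\begin{itemize}
\item[{\rm(i)}] The minimax risk equals $m-1/2$, and both $\blah$ and $\OO$ attain it.
\item[{\rm(ii)}] For $\La\ge4$ we have $R(\ML)>m-1/2$, so $\ML$ is not minimax.
\item[{\rm(iii)}] Both $\X$ and $\CZ$ have supremum risk $m$, so neither is minimax.
\end{itemize}
\end{thm}

\subsection{Admissibility}

Theorem \ref{thm:minimax} uses Lemma \ref{lem:info} for large $\La$ only.
Taking $\La_0=0$ gives the remaining assertion.

\begin{thm}
\label{thm:adm}
Let $m\ge2$.
If $R(\bde)\le R(\blah)$ for every $\bla$, then $\bde=\blah$.
Hence $\blah$ is admissible.
\end{thm}

The versions of Theorems \ref{thm:minimax} and \ref{thm:adm} for $m=1$ are given in Proposition \ref{prp:one}.

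\section{Appendix}

\subsection{Proofs}

Shifting the index in a Poisson sum gives the identities of Hudson (1978),
\begin{align}
E[X_if(\X,Y)]=\la_iE[f(\X+\bm e_i,Y)],\qquad \La E[g(S)]=E[Sg(S-1)], \label{eq:shift}
\end{align}
where $\bm e_i$ is the $i$th unit vector and $Sg(S-1)$ means $0$ when $S=0$.
In particular, $E[1/(S+1)]=(1-e^{-\La})/\La$.
For $m\ge2$, put $B=E[1/(S+c)]$.
Then $\La A=E[S/(S+c)]$ by (\ref{eq:shift}), and $B\le E[1/(S+1)]$.
Together with Jensen's inequality, these facts give
\begin{align}
\La A+cB=1,\qquad \frac1{\La+m}\le A<B<\frac1\La. \label{eq:AB}
\end{align}

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:risk}.}\ \
By (\ref{eq:shift}), $E[\delta_i^2/\la_i]=E[(X_i+1)\varphi_+^2]$ and $E[\delta_i]=\la_iE[\varphi_+]$.
Summing over $i$ gives the first equality, and completing the square gives the second.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:dom1}.}\ \
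For part (i), expand the squared norm in the last column of the table and drop the square of its second term.
Since $E[Y]=E[Y\eta]=\La$, we obtain
\begin{align*}
R(\ML)-R(\OO)\ge\Big\langle\xi+c+\eta,\frac{cY}{2(S+1)}\Big\rangle
=\frac{c\La}2E\Big[\frac{S+m+1-\La}{(S+1)(S+m)}\Big].
\end{align*}
This is positive because, by (\ref{eq:shift}),
\begin{align*}
E\Big[\frac{\La}{(S+1)(S+m)}\Big]=E\Big[\frac{1(S\ge1)}{S+c}\Big]\le E\Big[\frac1{S+1}\Big].
\end{align*}

For part (ii), $\langle\xi,1\rangle=1-(\La+c)A=c(B-A)$ by (\ref{eq:AB}).
Hence, by (\ref{eq:quarter}),
\begin{align}
4\{R(\OO)-R(\blah)\}=m-R(\CZ)=\|\xi+c\|^2-\|\xi\|^2=c^2(2B-A), \label{eq:gap}
\end{align}
which is positive.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:dom2}.}\ \
The second inequality is contained in (\ref{eq:gap}).
For the first, the table gives $4\{R(\CZ)-R(\blah)\}=3\|\xi\|^2-\La A$.
The second and third central moments of $S$ equal $\La$, so the Cauchy--Schwarz inequality yields
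\begin{align*}
\La^2=\{E[\xi(S-\La)]\}^2\le\|\xi\|^2E[(S+m)(S-\La)^2]=\|\xi\|^2\La(\La+c+2).
\end{align*}
Since $\La+c>1$, and since $(\La+c)A<1$ by (\ref{eq:AB}), it follows that
\begin{align*}
3\|\xi\|^2\ge\frac{3\La}{\La+c+2}>\frac{\La}{\La+c}>\La A,
\end{align*}
as required.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:info}.}\ \
For part (i), $Q\le2\overline R(\bde)+2R(\blah)$, which is bounded because $R(\blah)<m$.
Let $U=\sum_iu_i$.
The Cauchy--Schwarz inequality gives $U^2\le\La\sum_iu_i^2/\la_i$, so $U$ is integrable and $b^2\le\La Q$.

The likelihood is
\begin{align}
\frac{\La^We^{-2\La}}{Y!}\prod_{i=1}^m\frac{\theta_i^{X_i}}{X_i!}. \label{eq:lik}
\end{align}
Thus $e^{2\La}b(\La)$ is a power series that converges for every $\La>0$, and termwise differentiation gives
\begin{align}
b'(\La)=\overline E_\La[U(W/\La-2)]. \label{eq:score}
\end{align}
Also by (\ref{eq:lik}), the law of $\theta_i$ given the data is ${\rm Beta}(X_i+1,S-X_i+c)$.
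Therefore $\overline E_\La[1/\theta_i\mid\X,Y]$ equals $(S+c)/X_i$ if $X_i\ge1$ and is infinite if $X_i=0$.
In the second case $u_i=0$, because $Q$ is finite and every sample point has positive probability.
So in both cases
\begin{align}
\overline E_\La\Big[\frac{2u_i(\hat\la_i-\la_i)}{\la_i}\Bigm|\X,Y\Big]=u_i(W/\La-2). \label{eq:cross}
\end{align}
The loss of $\bde$ minus that of $\blah$ is $\sum_iu_i^2/\la_i+\sum_i2u_i(\hat\la_i-\la_i)/\la_i$, and each term is integrable since $Q$ and $R(\blah)$ are finite.
By (\ref{eq:score}) and (\ref{eq:cross}), its expectation is $Q+b'$.

For part (ii), (\ref{eq:info}) gives $b'\le-b^2/\La$ on $(\La_0,\infty)$, so $b$ is nonincreasing there.
If $b$ were negative at some point of this interval, it would remain negative from that point on and would satisfy $(1/b)'\ge1/\La$.
Then $1/b\to+\infty$, which is impossible for a negative function.
\hfill$\Box$

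\bigskip\noindent
{\bf Proof of Theorem \ref{thm:minimax}.}\ \
By (\ref{eq:AB}), $r=c\La B$, and both $\La A$ and $\La B$ are less than $1$ and tend to $1$ as $\La\to\infty$.
So by (\ref{eq:quarter}), $R(\OO)$ is less than $(m+1+3c)/4=m-1/2$ and tends to this value.
The quantity in (\ref{eq:gap}) is positive and tends to $0$.
Hence $R(\blah)$ is also less than $m-1/2$ and tends to it, while $R(\CZ)$ is less than $m$ and tends to $m$.
This proves part (iii).

For part (i), it remains to rule out an estimator $\bde$ with $\sup_{\bla}R(\bde)<m-1/2$.
For such an estimator, there is $\varepsilon>0$ with $b'\le\overline R(\bde)-R(\blah)\le-\varepsilon$ for all large $\La$.
Then $b\to-\infty$, contrary to Lemma \ref{lem:info}(ii).

For part (ii), $\ML$ has $\varphi_+=(1+T)/2$ with $T=Y/(S+1)$, which does not involve $m$.
By the first equality in (\ref{eq:risk}), $R(\ML)=R_1(\La)+cE[\varphi_+^2]$, where $R_1$ is its risk for $m=1$.
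In that case $\ML=\OO$ and $\La A=1-e^{-\La}$, so (\ref{eq:quarter}) gives
\begin{align}
R_1(\La)=\frac12+\frac{3\La-1}4e^{-\La}. \label{eq:one}
\end{align}
Restricting to the event $S=0$ shows that $E[(1-T)^2]\ge e^{-\La}E[(1-Y)^2]\ge\La e^{-\La}$.
Therefore
\begin{align*}
E[\varphi_+^2]=E[T]+\frac14E[(1-T)^2]\ge1-e^{-\La}+\frac\La4e^{-\La}.
\end{align*}
For $\La\ge4$, we conclude that $R(\ML)>1/2+c=m-1/2$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:adm}.}\ \
The risk of $\bde$ is bounded, so by Lemma \ref{lem:info}(ii), $b$ is nonincreasing and nonnegative on $(0,\infty)$.
Moreover, $b^2\le\La Q\to0$ as $\La\to0$.
Hence $b\equiv0$, and (\ref{eq:info}) gives $Q\le0$.
Every sample point has positive probability, so $\bde=\blah$.
\hfill$\Box$

\subsection{Additional results}

When $m=1$, the formula for $\blah$ contains the ratio $X_1/X_1$.
Theorem 2.3 of Hamura (2021) takes this ratio to be $0$ at $X_1=0$, as we do.
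Theorem 2.4 of that paper is stated without a restriction on $m$.
The next proposition shows that for $m=1$ it holds if the ratio is read as $1$, which gives the estimator $W/2$, and fails if the ratio is read as $0$.

\begin{prp}
\label{prp:one}
Let $m=1$.
\begin{itemize}
\item[{\rm(i)}] The estimator $W/2$ has constant risk $1/2$ and is admissible and minimax.
\item[{\rm(ii)}] None of $\blah$, $\OO$, $\ML$, $\CZ$ and $\X$ is minimax.
\item[{\rm(iii)}] The estimator $\blah=1(X_1\ge1)W/2$ is dominated by $(1-2^{-W})W/2$.
\end{itemize}
\end{prp}

\noindent
{\bf Proof.}\ \
Part (i) is the classical case of Hodges and Lehmann (1951).
The risk is $1/2$ because $W\sim{\rm Po}(2\La)$.
With $W/2$ in place of $\blah$, equation (\ref{eq:cross}) is immediate since $\la_1=\La$, and the rest of the proofs of Lemma \ref{lem:info} and Theorem \ref{thm:adm} is unchanged.
So $W/2$ is admissible and, having constant risk, minimax.

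For part (ii), the first three estimators coincide and have the risk (\ref{eq:one}), which exceeds $1/2$ for $\La>1/3$.
The last two equal $X_1$ and have risk $1$.

For part (iii), $X_1\mid W\sim{\rm Bin}(W,1/2)$, so $E[\blah\mid W]=(1-2^{-W})W/2$.
The conditional variance of $\blah$ is positive when $W\ge1$, so this conditional mean has strictly smaller risk.
\hfill$\Box$

\end{document}
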